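# A Direct Proof That XOR Has No Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Hamey's theorem that the XOR (exclusive-or) task with two sigmoidal hidden nodes has no regional local minima. Firstly, we show by solving a quadratic equation that one hidden node can follow any trajectory of responses that increase with both inputs. This node is then used to hold the network output fixed while the other node is turned to face the opposite way. After that, the four outputs can be moved directly toward their targets. The proof uses no stationary points, no infinite weights and no earlier results. It applies to every starting point, to arbitrary targets, and to both the squared error and the cross-entropy.

**Keywords:** Feedforward nets, Error surface, Regional local minimum, XOR, Non-ascending trajectory

## List of Mathematical Symbols

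| Symbol | Meaning |
|---|---|
| $a$ | Parameter along a trajectory |
| $f,\ f_O$ | Hidden and output activation functions |
| $g,\ g_\alpha$ | The error, and its term for pattern $\alpha$ |
| $g_*$ | The lower bound $\sum_\alpha \inf g_\alpha$ |
| $h_j$ | Contribution of hidden node $j$ to $z$ |
| $\ell_j,\ m_j$ | The two saturation levels of that contribution |
| $u_{ij},\ \theta_j,\ v_j$ | Input weights, bias and outgoing weight of hidden node $j$ |
| $x_j,\ z$ | Net inputs to hidden node $j$ and to the output node |
| $P_h$ | The rational function of lemma 1 |
| $\zeta^\alpha$ | The ideal value of $z^\alpha$ |
| $\eta$ | The vector $(1,0,0,-1)$ |
| $\phi$ | Output bias |

## 1 Introduction

A basic question about a neural network is whether, from any initial weights, the error can be brought down to its best value without ever being increased. Hamey (1998, theorem 1) answered this affirmatively for the XOR network with two hidden nodes. This network is too narrow for the general theorems about wide networks, and the existing treatments work through its stationary points, including those at infinity.

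The present paper replaces that analysis with one explicit trajectory. The idea is that every function on the four input patterns is the sum of a function that increases with both inputs and a function that decreases with both. If one hidden node supplies each part, the output can be changed at will. We show that this arrangement can always be reached with the output held fixed.

Section 2 fixes the notation, section 3 reviews earlier work, and section 4 recalls the definition of local minimum. The proof consists of two lemmas about a single node in section 5 and the construction in section 6. Section 7 discusses its scope.

## 2 Notation

We use the notation of Lisboa and Perantonis (1991) and Hamey (1998). The patterns are $I^1=(1,1)$, $I^2=(1,0)$, $I^3=(0,1)$ and $I^4=(0,0)$. With $f(x)=1/(1+e^{-x})$, the network computes

$$x_j^\alpha=\theta_j+u_{1j}I_1^\alpha+u_{2j}I_2^\alpha,\qquad z^\alpha=\phi+v_1f(x_1^\alpha)+v_2f(x_2^\alpha),\qquad O^\alpha=f_O(z^\alpha).$$

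Superscripts index patterns, and a symbol without its superscript denotes the vector of four values. The XOR targets are $t=(\delta,1-\delta,1-\delta,\delta)$ with $0\le\delta\le1$.

Call an error function *admissible* if it has the form

$$g=\sum_{\alpha=1}^4 g_\alpha(z^\alpha),$$

where each $g_\alpha$ is bounded below, non-increasing up to some $\zeta^\alpha\in[-\infty,\infty]$, and non-decreasing from $\zeta^\alpha$ onward. Clearly $g\ge g_*$, where $g_*=\sum_\alpha\inf g_\alpha$.

The two usual errors,

$$E=\tfrac12\sum_\alpha(O^\alpha-t^\alpha)^2,\qquad L=-\sum_\alpha\left[t^\alpha\ln O^\alpha+(1-t^\alpha)\ln(1-O^\alpha)\right],$$

are admissible. For $E$, the function $f_O$ may be sigmoidal, linear, or any other continuous strictly increasing function. For $L$, we have $f_O=f$ and $t^\alpha\in[0,1]$, and the derivative of $g_\alpha$ is $O^\alpha-t^\alpha$. In both cases $\zeta^\alpha=f_O^{-1}(t^\alpha)$, read as $-\infty$ or $+\infty$ if the target lies below or above the range of $f_O$.

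## 3 Previous Work

Lisboa and Perantonis (1991) sort the suboptimal stationary points of the XOR task into four classes, three of which occur only at infinite weights. Hamey (1998) starts from this classification and finds an escape from each class. He then converts the escapes at infinity into finite trajectories, using transformations of weight space, extension by continuity and a topological approximation lemma.

Sprinkhuizen-Kuyper and Boers (1998, 1999) also proceed by cases, treating first the finite stationary points and then those with saturated hidden nodes. They obtain detailed local information and conclude that strictly decreasing paths to zero error exist. These refinements are not part of Hamey's theorem and are not pursued here.

Short arguments are known for wider networks (Poston, Lee, Choie, & Kwon, 1991; Yu & Chen, 1995; Venturi, Bandeira, & Bruna, 2018; Nguyen, 2019). They depend on the output weights alone being able to produce any $z$, which for four patterns requires at least three hidden nodes.

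Several ideas below come from this literature. The plan of moving at constant output to a favourable configuration, and only then lowering the error, is used by Hamey, by Venturi et al. and by Nguyen. Hamey also uses the $x_j^\alpha$ as coordinates, the sign symmetry of the sigmoid, and the freedom of a node with $v_j=0$. Wang, Lacotte, and Pilanci (2020) construct descent paths for rectified linear networks by assigning nodes to cones. What we add is the quadratic steering of a sigmoidal node (lemma 2) and its use to set the two nodes in opposition.

## 4 Definition of Local Minimum

We adopt the definitions of Hamey (1998).

**Definitions.** A *trajectory* is a continuous, piecewise differentiable path. A trajectory of weights is *non-ascending* if $g$ never increases along it. The *minimum region* $M_g(\mathbf w_0)$ is the set of points that can be reached from $\mathbf w_0$ by non-ascending trajectories. The point $\mathbf w_0$ represents a *regional minimum* with value $g_0$ if $g\ge g_0$ throughout $M_g(\mathbf w_0)$.

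**Remark.** The statement that there are no regional local minima means that this never happens with $g_0>\inf g$. It therefore suffices to find, from each $\mathbf w_0$, a non-ascending trajectory along which $g\to g_*$.

## 5 Reasoning with a Single Hidden Node

Split the output bias in any way as $\phi=\ell_1+\ell_2$, and treat $\ell_j$ as a parameter of node $j$. A trajectory of these parameters gives a trajectory of the original weights. Then

$$z=h_1+h_2,\qquad\text{where}\quad h_j^\alpha=\ell_j+v_jf(x_j^\alpha).$$

We call $h_j$ the *contribution* of node $j$, and put $m_j=\ell_j+v_j$. If $v_j>0$, every $h_j^\alpha$ lies strictly between $\ell_j$ and $m_j$. In this section we consider one node and drop the index $j$.

### 5.1 Coordinate Lemma

The first lemma describes a node by its contribution and its two saturation levels.

**Lemma 1** *(Coordinate Lemma).* Let $\ell<h^\alpha<m$ for all $\alpha$. The triple $(h,\ell,m)$ belongs to a node if and only if

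$$P_h(\ell)=P_h(m),\qquad\text{where}\quad P_h(s)=\frac{(s-h^1)(s-h^4)}{(s-h^2)(s-h^3)}.\tag{1}$$

The weights of the node are then unique and depend smoothly on the triple.

*Proof.* We must take $v=m-\ell$ and, inverting the sigmoid,

$$x^\alpha=\ln\frac{h^\alpha-\ell}{m-h^\alpha}.$$

Patterns 2, 3 and 4 force $\theta=x^4$, $u_1=x^2-x^4$ and $u_2=x^3-x^4$. These weights give the correct $x^1$ exactly when $x^1+x^4-x^2-x^3=0$. The exponential of the left side is $P_h(\ell)/P_h(m)$. □

### 5.2 Steering Lemma

The *gaps* of a vector $h$ are the four differences

$$h^1-h^2,\qquad h^1-h^3,\qquad h^2-h^4,\qquad h^3-h^4.$$

Call $h$ *rising* if all its gaps are positive. For a node with $v>0$, the contribution $h$ is rising when $u_1,u_2>0$, and $-h$ is rising when $u_1,u_2<0$.

**Lemma 2** *(Steering Lemma).* Let $h(a)$ be a trajectory of rising vectors, and suppose that a node with $v>0$ has contribution $h(0)$. Then its parameters can be moved from their present values along a trajectory on which its contribution is $h(a)$.

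*Proof.* Let $c$ be the initial value of both sides of (1). It is positive, since every factor in $P_h(m)$ is positive. Keeping $c$ fixed and writing $h=h(a)$, consider

$$Q_a(s)=(s-h^1)(s-h^4)-c\,(s-h^2)(s-h^3).$$

Because $h$ is rising, $Q_a(h^4)<0$ and $Q_a(h^1)<0$.

The initial $\ell$ and $m$ are roots of $Q_0$, so $Q_0(s)=(1-c)(s-\ell)(s-m)$. This is negative at $h^1(0)\in(\ell,m)$, so $1-c>0$.

Every $Q_a$ is therefore a quadratic with positive leading coefficient that is negative at $h^4$ and $h^1$. It has two distinct roots $\ell(a)<h^4$ and $m(a)>h^1$. They start at $\ell$ and $m$, and by the quadratic formula they depend smoothly on $h$. At both roots $P_h=c$, so lemma 1 supplies the weights. □

## 6 The XOR Error Surface

### 6.1 Two Hidden Nodes

We use three symmetries:

- The hidden nodes may be exchanged.
- Since $f(-x)=1-f(x)$, we may replace $(u_{1j},u_{2j},\theta_j,v_j,\ell_j)$ by $(-u_{1j},-u_{2j},-\theta_j,-v_j,\ell_j+v_j)$ without changing $h_j$.
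- Input $i$ may be complemented, by replacing $(u_{ij},\theta_j)$ with $(-u_{ij},\theta_j+u_{ij})$ in both nodes. This permutes the $z^\alpha$, and we permute the $g_\alpha$ to match.

Each is an invertible linear change of parameters that takes admissible errors to admissible errors. A trajectory constructed after such a change can be mapped back, so the symmetries may be applied at any stage.

**Theorem 1.** Let $g$ be an admissible error for the network with two hidden nodes. From every weight configuration there is a non-ascending trajectory of finite weights along which $g\to g_*$. If all $\zeta^\alpha$ are finite, the trajectory reaches a global minimum. In particular, the XOR task has no regional local minima, for $E$ or $L$ and for any $\delta\in[0,1]$.

*Proof.* The trajectory has four stages. The first three leave $z$, and hence the error, unchanged.

**(a) Make $v_1$ and $v_2$ positive.** If $v_j<0$, apply the sign symmetry. If $v_j=0$, move $u_{1j}$, $u_{2j}$ and $\theta_j$ to zero, and then raise $v_j$ while lowering $\ell_j$ at half the rate.

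**(b) Make $h_1$ rising.** If some node has both input weights non-zero, call it node 1 and complement inputs as needed to make both weights positive.

Otherwise each node ignores an input, so the pair $h_j^1,h_j^4$ equals the pair $h_j^2,h_j^3$ in some order. Thus $P_{h_j}\equiv1$, and by lemma 1 we may keep $h_j$ fixed and lower $\ell_j$ or raise $m_j$ until

$$\ell_j+m_j=h_j^1+h_j^4=h_j^2+h_j^3\qquad(j=1,2).\tag{2}$$

Equation (2) implies (1), because it makes the numerator and denominator of $P_{h_j}$ symmetric about $(\ell_j+m_j)/2$. It is also preserved when a multiple of $\eta=(1,0,0,-1)$ is added to $h_j$. By lemma 1 we may therefore move the contributions along $h_1+a\eta$ and $h_2-a\eta$ for small $a\ge0$. For small $a>0$, the new $h_1^4$ differs from both $h_1^2$ and $h_1^3$. Both input weights of node 1 are then non-zero, and the first case applies.

**(c) Make $-h_2$ rising as well.** Move node 2 along the line

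$$(u_{12}-a,\ u_{22}-a,\ \theta_2+a)$$

until both its input weights are negative. Its net input is $x_2-a\eta$, so $h_2^1$ decreases, $h_2^4$ increases, and the other two entries are constant. In $z-h_2$, therefore, the first entry increases, the fourth decreases, and the other two are constant. This vector was rising and so remains rising. By lemma 2, node 1 can follow it, which keeps $z$ fixed.

**(d) Move the outputs toward their targets.** Let $h_1$ and $h_2$ denote the contributions at the end of (c). For $a\ge0$, let $z^\alpha(a)$ move from $z^\alpha$ toward $\zeta^\alpha$ at unit speed, stopping if it arrives. Choose $N>0$ so that every gap of $-Nh_2$ is at least 2. Scale $v_2$ and $\ell_2$ by $1+Na$, so that node 2 contributes $(1+Na)h_2$. To produce $z(a)$, node 1 must contribute

$$h_1+\big(z(a)-z\big)+a(-Nh_2).$$

The gaps of these three terms are respectively positive, at least $-2a$, and at least $2a$. The sum is rising, so by lemma 2 node 1 can follow it for all $a\ge0$.

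Along this trajectory each $g_\alpha(z^\alpha(a))$ is non-increasing and tends to $\inf g_\alpha$. If $\zeta^\alpha$ is finite, that value is reached at $a=|\zeta^\alpha-z^\alpha|$. □

### 6.2 Other Architectures

Hamey (1998) extends his theorem to the other XOR architectures by citing further analyses. Here the extension is direct. A *short-cut* is a connection from an input to the output node.

**Corollary 1.** Theorem 1 also holds for a hidden layer of two or more nodes, with or without short-cuts, and for one hidden node with both short-cuts.

*Proof.* Given two or more hidden nodes, freeze the short-cuts and all but two of the nodes. The frozen part adds a constant to each $z^\alpha$, which changes neither admissibility nor $g_*$. Theorem 1 then applies.

Given one hidden node, let $y^\alpha=f(x^\alpha)$. The output bias and the short-cuts produce exactly the vectors of the hyperplane $H=\{z:z^1+z^4=z^2+z^3\}$. If $y\in H$, use them to keep $z$ fixed while $v$ moves to zero. Then move the hidden weights to $\theta=0$ and $u_1=u_2=\ln2$, where $y=(\frac45,\frac23,\frac23,\frac12)\notin H$. Once $y\notin H$, the vector $z$ is an invertible linear function of the four weights of the output node, so it can follow the trajectory $z(a)$ of stage (d). □

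## 7 Discussion

The construction isolates the obstacle to solving XOR. If both contributions increase with the same input, then so does $z$, and the task cannot be solved until one node turns around. Stage (c) turns node 2 in a way that only widens the gaps required of node 1, and lemma 2 applies however saturated node 1 may be. For this reason the different plateaus of the error surface need no separate treatment.

The finite stationary points also need no separate treatment. For example, on the line $v_1=v_2=-\phi$, $u_{ij}=\theta_j=0$ studied by Blum (1989), equation (2) already holds. The small transfer in stage (b) sets the nodes in opposition, and descent can begin at once.

Like Hamey's theorem, the result concerns the existence of trajectories and does not say that gradient descent will find one. The weights may become large along the way, so errors that include a weight penalty are not covered. The lemmas use the algebraic form of the sigmoid. They carry over to tanh hidden nodes through $\tanh x=2f(2x)-1$, but we make no claim for general hidden activation functions.

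## 8 Conclusion

We have derived the absence of regional local minima in the XOR task from one property of a sigmoidal node: its contribution can be steered freely among the rising vectors. The targets enter only at the last stage of the trajectory. The same proof therefore covers every assignment of targets to the four input patterns.
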